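# A cube-root bound on Newton steps for two-norm support vector machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferris and Munson proved that a semismooth Newton method for the two-norm soft-margin support vector machine converges from any starting point at an asymptotically quadratic rate. This paper gives a smoothing Newton method for the same problem that stops at the exact solution and obeys a global bound on the number of linear systems. Let there be $m$ observations of norm at most $R$, with both classes present, penalty $\nu$, and $s$ support vectors. From any starting point, the error is reduced by a factor $\varepsilon$ with $((1+\nu R^2)s)^{1/3}\log(2/\varepsilon)$ linear systems, up to factors polylogarithmic in $m(1+\nu R^2)$. For fixed $\nu R^2$, this improves on the $\sqrt m$ dependence of interior-point and accelerated gradient methods. A similar bound holds for restarts, in terms of the number of observations that enter or leave the set of support vectors. On a family of problems with four support vectors, the Ferris–Munson method needs order $\sqrt m$ iterations from a specified starting point to gain one digit, while the new method needs $O(\log^4 m)$ linear systems.

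## 1. Introduction

A support vector machine fits a separating surface to labeled observations from two populations. Given observations $a_1,\dots,a_m\in\Re^f$, labels $d_i\in\{-1,1\}$, and a penalty $\nu>0$, the two-norm soft-margin model is

$$\min_{w,\gamma}\ \frac12\|w\|^2+\frac\nu2\sum_{i=1}^m\bigl(1-d_i(a_i^Tw-\gamma)\bigr)_+^2. \tag{1}$$

Models with a positive semidefinite kernel have the same form, with the rows of a factor of the kernel matrix as observations. In that case $f$ can be as large as $m$. An observation is called a *support vector* here if its loss at the solution is positive.

Ferris and Munson [10] apply a damped Newton method to a Fischer–Burmeister reformulation of the optimality conditions. Their main result, Corollary 1, says that the method converges from every starting point, Q-quadratically, whenever both classes are present. It does not bound the number of iterations. Nor does it measure the benefit of a good starting point, although restarting is a principal reason for using such a method.

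The goal of this paper is a Newton method for which both questions can be answered under the same hypothesis. Let $R\ge\max_i\|a_i\|$, let $s$ be the number of support vectors, and put

$$\chi:=1+\nu R^2,\qquad \kappa:=1+2m\chi,\qquad L:=\ln\kappa .$$

The method is deterministic and does not need to know $s$. From any starting point, it reduces the distance to the solution by a factor $\varepsilon$ with

$$O\bigl((\chi s)^{1/3}L^3(L+\ln(1/\varepsilon))\bigr) \tag{2}$$

linear systems of the kind solved in [10]. It also stops at the exact solution after finitely many steps. No separability, nondegeneracy, or distributional assumption is made. For given $s$, the number of observations enters only through $L$, and the number of features does not enter at all.

The method can also use a guess of the set of support vectors. Suppose that the guess omits $h_+$ support vectors and includes $h_-$ observations that lie strictly beyond the margin. Then $(\chi s)^{1/3}$ in (2) is replaced by $(\chi(1+h_+))^{1/3}+(\chi h_-)^{2/3}$.

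Several other guarantees are known for (1). Mangasarian's Newton method [17] terminates finitely for the model with a regularized bias, and Yin and Li [21] give a primal method with a quadratic local rate. The regularized semismooth methods of [2, 3] have global linear rates, with iteration bounds proportional to the condition number, which can be of order $\chi m$. Accelerated gradient methods reduce this to order $\sqrt{\chi m}$. Path-following interior-point methods need $O(\sqrt m)$ systems per constant reduction of the gap [12], and the recent bounds in [16] retain this order for monotone problems. The work in [9, 11] lowers the cost of interior-point iterations for support vector machines. Sampling in the manner of Clarkson [7] depends on $s$, but its bound is of order $s\log m$ subproblems. For fixed $\chi$ and unrestricted $f$, (2) appears to be the first high-accuracy bound with an exponent below $1/2$, in either $m$ or $s$.

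The acceleration mechanism is not new. For functions whose Hessian changes slowly in the sense of Bach [4], Carmon et al. [6] and Doikov [8] obtain about $(M\Delta)^{2/3}$ linear systems, where $M$ is the rate of change and $\Delta$ is the initial distance. The self-contained version below uses the framework of Monteiro and Svaiter [18], geometric weights as in [8], and an amortized count of inner steps as in [13]. Smoothing (1) goes back to Lee and Mangasarian [14], and reducing a smoothing parameter in stages is standard [1].

The new ingredient is the placement of the smoothing. Each kink is smoothed on the side where the solution is not expected to lie, so that a correctly guessed observation causes almost no error, even if it lies exactly on the margin. The resulting function is not a uniformly accurate approximation of the objective. Proposition 4 shows that it nevertheless controls the distance to the solution, including the unregularized bias.

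The bound counts linear systems and is not a claim about total arithmetic, for which randomized coordinate methods [20] can be cheaper. It improves on $\sqrt m$ when $\chi s$ is smaller than $m^{3/2}$ by more than logarithmic factors. When $f$ is very small, methods whose iteration counts depend on the dimension, such as [15] for linear programming, may be preferable.

Section 2 gives an error bound and a finishing step. Section 3 develops the method and proves the main result, Theorem 1. Section 4 shows that the algorithm of [10] cannot satisfy (2) and then treats restarts.

## 2. Support vector machines

Both labels are assumed to occur, so that $\kappa\ge5$ and $L>1$. Norms are Euclidean, and all constants in $O(\cdot)$ are absolute.

It is convenient to rescale the bias. Write $u=(w,\xi)$ with $\gamma=\sqrt{\chi/\nu}\,\xi$, and define

$$b_i:=d_i(\sqrt\nu\,a_i,\,-\sqrt\chi),\qquad r_i(u):=\sqrt\nu-b_i^Tu,\qquad \beta:=\sqrt{2\chi}.$$

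Then $\|b_i\|\le\beta$ and $\kappa=1+m\beta^2$. With $\ell(r):=\frac12r_+^2$, the objective in (1) is

$$P(u)=\frac12\|w\|^2+\sum_i\ell(r_i(u)).$$

Its gradient is Lipschitz with constant $\kappa$.

The problem has a unique solution $u^*$ [10, Theorem 1]. Put $r_i^*:=r_i(u^*)$, $\pi_i:=(r_i^*)_+$, and $J:=\operatorname{diag}(I_f,0)$. Stationarity reads

$$Ju^*=\sum_i\pi_ib_i, \tag{3}$$

and the dual solution computed in [10] is $x^*=\sqrt\nu\,\pi$.

A *Newton system* is a linear system with matrix

$$J+\mu I+\sum_i\theta_ib_ib_i^T,\qquad \mu\ge0,\quad 0\le\theta_i\le1.$$

Forming and solving one takes $O(mf^2+f^3)$ operations, as does the Sherman–Morrison–Woodbury calculation in [10].

Two elementary facts are used below. First, (3) gives

$$\tfrac12\|w\|^2-\tfrac12\|w^*\|^2=\tfrac12\|w-w^*\|^2-\sum_i\pi_i(r_i(u)-r_i^*). \tag{4}$$

Second, for every real $r$,

$$\ell(r)-\ell(r_i^*)-\pi_i(r-r_i^*)\ \ge\ \begin{cases}\frac12(r-r_i^*)_+^2&\text{if }r_i^*\ge0,\\ 0&\text{otherwise.}\end{cases} \tag{5}$$

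The function $P$ need not be strongly convex in $\xi$. The next result supplies a substitute.

**Proposition 1.** *For every $u$ there is a support vector $j$ such that*

$$\|u-u^*\|^2\le3\bigl(\|w-w^*\|^2+(r_j(u)-r_j^*)_+^2\bigr). \tag{6}$$

*Furthermore,*

$$\|u-u^*\|\le6\|\nabla P(u)\|\le6\kappa\|u-u^*\|. \tag{7}$$

*Proof.* If $\pi=0$, then $w^*=0$ by (3), and $1+d_i\gamma^*\le0$ for both labels, which is impossible. The last row of (3) is $\sum_id_i\pi_i=0$. Hence each class contains a support vector.

Choose one with $d_j(\xi-\xi^*)\ge0$. Since $\sqrt\nu R\le\sqrt\chi$,

$$r_j(u)-r_j^*\ge\sqrt\chi\,\bigl(|\xi-\xi^*|-\|w-w^*\|\bigr).$$

As $\chi\ge1$, this gives $|\xi-\xi^*|\le\|w-w^*\|+(r_j(u)-r_j^*)_+$, and (6) follows.

By (4), (5), and (6), $P(u)-P(u^*)\ge\frac16\|u-u^*\|^2$. Convexity bounds the left side by $\|\nabla P(u)\|\,\|u-u^*\|$, which proves the first inequality in (7). The second is the Lipschitz property. □

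Near the solution, one generalized Newton step of the type used in [17] is exact. Define

$$\sigma:=\min\{|r_i^*|:r_i^*\ne0\}/\beta>0.$$

**Proposition 2.** *Let $\mathcal I:=\{i:r_i(u)>0\}$. If $\|u-u^*\|<\sigma$, then $\mathcal I\neq\emptyset$ and $u^*$ is the unique solution $\tilde u$ of*

$$\Bigl(J+\sum_{i\in\mathcal I}b_ib_i^T\Bigr)\tilde u=\sqrt\nu\sum_{i\in\mathcal I}b_i. \tag{8}$$

*Proof.* Whenever $r_i^*\ne0$, the numbers $r_i(u)$ and $r_i^*$ have the same sign. Thus $\mathcal I$ contains every support vector and no index with $r_i^*<0$. By (3), $u^*$ solves (8). The matrix is positive definite for every nonempty $\mathcal I$, because the last component of each $b_i$ is nonzero. □

## 3. Algorithm

A Newton method for proximal subproblems is described first, followed by the smoothing. These are combined into a procedure that halves the distance to the solution, and the final algorithm calls this procedure repeatedly.

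### 3.1. Basic Newton method

Let $g$ be convex and twice continuously differentiable. Suppose that, for some $M>0$ and all $u,u'$,

$$\nabla^2g(u)\preceq\kappa I,\qquad \nabla^2g(u')\preceq\exp(M\|u'-u\|)\,\nabla^2g(u). \tag{9}$$

For a center $y$ and $\mu>0$, put

$$G_\mu(u):=\nabla g(u)+\mu(u-y),\qquad H_\mu(u):=\nabla^2g(u)+\mu I,$$

and let $u_\mu$ be the zero of $G_\mu$. The following method follows $u_\mu$ as $\mu$ decreases to a given $\lambda>0$.

**Algorithm 1 (Proximal Newton Method)**

0. *(Initialization)* Set $u:=y$ and $\mu:=\max\{\lambda,5M\|\nabla g(y)\|\}$.
1. *(Termination)* Return $u$ if $\mu=\lambda$ and
$$\|G_\lambda(u)\|\le\tfrac\lambda2\|u-y\|. \tag{10}$$
2. *(Newton Step)* Replace $u$ by $u-H_\mu(u)^{-1}G_\mu(u)$.
3. *(Update)* Set $\tau:=1/(2+20M\|u-y\|)$ and replace $\mu$ by $\max\{\lambda,(1-\tau)\mu\}$. Go to 1.

**Proposition 3.** *Under (9), Algorithm 1 returns a point $u^+$ satisfying (10). The number of Newton steps is*

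$$O\Bigl((1+M\|u^+-y\|)\,\ln\Bigl(2+\frac{\kappa+M\|\nabla g(y)\|}{\lambda}\Bigr)\Bigr).$$

*Proof.* Define

$$N_\mu(u):=\|H_\mu(u)^{-1/2}G_\mu(u)\|,\qquad n_\mu(u):=MN_\mu(u)/\sqrt\mu.$$

Suppose that $n_\mu(u)\le1/5$. The Newton direction $p$ then satisfies $t:=M\|p\|\le n_\mu(u)\le1/5$, and

$$G_\mu(u+p)=\int_0^1\bigl(\nabla^2g(u+\zeta p)-\nabla^2g(u)\bigr)p\,d\zeta.$$

By (9), the matrix in the integral lies between $\pm(\exp t-1)H_\mu(u)$, and $H_\mu(u+p)\succeq\exp(-t)H_\mu(u)$. Therefore,

$$N_\mu(u+p)\le\exp(t/2)(\exp t-1)N_\mu(u)\le\tfrac14N_\mu(u). \tag{11}$$

Repeated Newton steps at this $\mu$ would thus converge to $u_\mu$. Summing their lengths shows that $n_\mu(u)\le1/5$ implies $\|u-u_\mu\|\le1/M$.

The inequality $n_\mu(u)\le1/5$ holds at every visit to Step 1. It holds initially by the choice of $\mu$. After Step 2, $n_\mu(u)\le1/20$ by (11). The new parameter $\mu'$ satisfies $\mu'\ge\mu/2$ and $H_{\mu'}\succeq(\mu'/\mu)H_\mu$, so

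$$n_{\mu'}(u)\le\frac\mu{\mu'}n_\mu(u)+\frac{\mu-\mu'}{\mu'}M\|u-y\|\le\frac1{10}+2\tau M\|u-y\|\le\frac15.$$

The point $u_\mu$ minimizes $g+\frac\mu2\|\cdot-y\|^2$. Adding the minimality inequalities for $\mu$ and $\lambda$ gives $\|u_\mu-y\|\le\|u_\lambda-y\|$ for $\mu\ge\lambda$. Hence $1/\tau\le22+20M\|u_\lambda-y\|$ throughout. If $\mu_0$ is the initial parameter, then $\mu=\lambda$ is reached within

$$1+(22+20M\|u_\lambda-y\|)\ln(\mu_0/\lambda) \tag{12}$$

steps.

At that moment $N_\lambda(u)\le\|\nabla g(y)\|/\sqrt\lambda$. This is immediate if $\mu_0=\lambda$. Otherwise it follows from $n_\lambda(u)\le1/5$ and $\lambda<5M\|\nabla g(y)\|$. Put $\omega:=1+\kappa/\lambda$. After $j$ further steps, (11) gives

$$\|G_\lambda(u)\|\le4^{-j}\sqrt\omega\,\|\nabla g(y)\|\le4^{-j}\sqrt\omega\,\bigl(\|G_\lambda(u)\|+\lambda\omega\|u-y\|\bigr),$$

since $\nabla g(y)=G_\lambda(y)$ and $G_\lambda$ has Lipschitz constant $\lambda\omega$. Thus (10) holds once $4^j\ge\sqrt\omega(1+2\omega)$.

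Finally, strong convexity and (10) give $\|u^+-u_\lambda\|\le\frac12\|u^+-y\|$. Hence $\|u_\lambda-y\|\le\frac32\|u^+-y\|$, and substitution in (12) completes the proof. □

### 3.2. Smoothing function

The following function is familiar from exponential penalty and multiplier methods (see [5] for these methods):

$$\psi(t):=\begin{cases}\exp t&t\le0,\\ 1+t+\frac12t^2&t\ge0.\end{cases}$$

It satisfies $\psi''(t)=\min\{1,\exp t\}$ and

$$(t+1)_+\le\psi'(t)\le1+t_+,\qquad 0\le\psi(t)-\ell(t+1)\le\tfrac12. \tag{13}$$

For the second pair of inequalities, note that $\psi(t)-\ell(t+1)$ is nondecreasing, tends to zero as $t\to-\infty$, and equals $1/2$ for $t\ge0$.

Fix any set $S\subseteq\{1,\dots,m\}$ as a guess of the support vectors. The empty set is allowed. The errors of the guess are counted by

$$h_+:=\mathbf{card}\{i\notin S:r_i^*>0\},\qquad h_-:=\mathbf{card}\{i\in S:r_i^*<0\}.$$

For $\delta>0$, define

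$$\ell_i(r):=\begin{cases}\delta^2\psi(r/\delta-L)&i\notin S,\\ \delta^2\bigl(\psi(r/\delta)-1-r/\delta\bigr)&i\in S,\end{cases}\qquad g(u):=\frac12\|w\|^2+\sum_i\ell_i(r_i(u)). \tag{14}$$

For $i\notin S$, the loss is at most $\delta^2/\kappa$ on all of $r\le0$. For $i\in S$, it equals $\ell$ on all of $r\ge0$.

**Proposition 4.** *The function $g$ in (14) is convex and has the following properties.*

a. *Condition (9) holds with $M=\beta/\delta$.*

b. $\|\nabla g(u^*)\|\le m\beta\delta L$.

c. *With $\Gamma:=12(h_++3)L^2+144\beta^2h_-^2$, every $u$ satisfies*
$$\|u-u^*\|^2\le24\bigl(g(u)-g(u^*)\bigr)+\delta^2\Gamma. \tag{15}$$

*Proof.* The Hessian is $J+\sum_i\ell_i''(r_i(u))b_ib_i^T$. Here $0<\ell_i''\le1$, and $\ln\ell_i''$ is Lipschitz with constant $1/\delta$. This proves convexity and (a). By (13), $|\ell_i'(r)-r_+|\le\delta L$ for all $i$ and $r$. Together with (3), this proves (b).

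For (c), write $r_i=r_i(u)$, $t_i=r_i-r_i^*$, and $E=\|u-u^*\|$. By (4),

$$g(u)-g(u^*)=\tfrac12\|w-w^*\|^2+\sum_iB_i,\qquad B_i:=\ell_i(r_i)-\ell_i(r_i^*)-\pi_it_i.$$

There are four cases.

*Case 1: $i\notin S$ and $r_i^*\le0$.* Since $\pi_i=0$ and $\ell_i\ge0$, we have $B_i\ge-\ell_i(r_i^*)\ge-\delta^2/m$.

*Case 2: $i\notin S$ and $r_i^*>0$.* Put $c=\delta(L-1)$. By (13), $0\le\ell_i(r)-\ell(r-c)\le\delta^2/2$ for all $r$. Since $\ell'$ is Lipschitz with constant one, $\ell(r_i^*-c)\le\ell(r_i^*)-\pi_ic+c^2/2$. Therefore, by (5),

$$\begin{aligned}B_i&\ge\ell(r_i-c)-\ell(r_i^*)-\pi_i(r_i-c-r_i^*)-\tfrac12(c^2+\delta^2)\\ &\ge\tfrac12(t_i-\delta L)_+^2-\tfrac12\delta^2L^2.\end{aligned}$$

*Case 3: $i\in S$ and $r_i^*\ge0$.* Here $\ell_i\ge\ell$, with equality at $r_i^*$. Thus $B_i\ge\frac12(t_i)_+^2$ by (5).

*Case 4: $i\in S$ and $r_i^*<0$.* Here $\pi_i=0$ and $|\ell_i'(r_i^*)|\le\delta$. Convexity gives $B_i\ge-\delta\beta E$.

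The support vector $j$ in (6) falls under Case 2 or Case 3. Summing over all indices gives

$$g(u)-g(u^*)\ge\tfrac12\|w-w^*\|^2+\tfrac12(t_j-\delta L)_+^2-\delta^2-\tfrac12h_+\delta^2L^2-h_-\delta\beta E.$$

Now $(t_j-\delta L)_+^2\ge\frac12(t_j)_+^2-\delta^2L^2$. Hence (6) and $L\ge1$ imply

$$g(u)-g(u^*)\ge\tfrac1{12}E^2-\tfrac12(h_++3)\delta^2L^2-h_-\delta\beta E.$$

The inequality $h_-\delta\beta E\le\frac1{24}E^2+6h_-^2\delta^2\beta^2$ yields (15). □

The form of the Hessian also shows that Step 2 of Algorithm 1, applied to (14), solves a Newton system.

### 3.3. Support vector machine specialization

The next procedure takes a point $u^0$, a radius $\Delta>0$, and a parameter $K\ge2$.

**Algorithm 2 (Halving the Distance)**

0. *(Initialization)* Define $g$ by (14) with $\delta:=\beta\Delta K^{-3/2}$, so that $M=K^{3/2}/\Delta$. Set $v^0:=u^0$, $\alpha_0:=1/(2\kappa)$, and $k:=0$.
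1. *(Termination)* If $\alpha_k\ge192$, return $u^k$.
2. *(Extrapolation)* Set $\alpha_{k+1}:=\alpha_k/(1-1/K)$ and $y^k:=(1-1/K)u^k+v^k/K$.
3. *(Proximal Step)* Let $u^{k+1}$ be the output of Algorithm 1 with $y=y^k$ and $\lambda=K^2/\alpha_{k+1}$.
4. *(Update)* Set $v^{k+1}:=v^k-(\alpha_{k+1}/K)\nabla g(u^{k+1})$, increase $k$ by one, and go to 1.

**Proposition 5.** *There is an absolute constant $C_0$ with the following property. If $\|u^0-u^*\|\le\Delta$ and $K\ge K_*:=(8\beta^2\Gamma)^{1/3}$, then Algorithm 2 solves at most $C_0KL^2$ Newton systems and returns a point within $\Delta/2$ of $u^*$.*

*Proof.* The condition on $K$ gives $\delta^2\Gamma\le\Delta^2/8$ and $K^{3/2}\ge2L$. Proposition 4 therefore implies

$$\|\nabla g(u^*)\|\le\kappa\Delta/2,\qquad g(u)-g(u^*)\ge-\Delta^2/192\quad\text{for all }u. \tag{16}$$

In particular, $g(u^0)-g(u^*)\le\kappa\Delta^2$ by (9). Hence the potential

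$$V_k:=\alpha_k\bigl(g(u^k)-g(u^*)\bigr)+\tfrac12\|v^k-u^*\|^2$$

satisfies $V_0\le\Delta^2$. The number $N$ of outer iterations is at most $1+K\ln(384\kappa)$, and every $\alpha_k$ is at most $384$.

The potential is estimated as in [18]. Write $G=\nabla g(u^{k+1})$, $p^k=u^{k+1}-y^k$, and $c=\alpha_{k+1}-\alpha_k=\alpha_{k+1}/K$. By convexity, the first term of the potential changes by at most

$$G^T\bigl(\alpha_{k+1}u^{k+1}-\alpha_ku^k-cu^*\bigr)=\alpha_{k+1}G^Tp^k+c\,G^T(v^k-u^*).$$

The second term changes by $-c\,G^T(v^k-u^*)+\frac12c^2\|G\|^2$. Since $c^2=\alpha_{k+1}/\lambda$, condition (10) gives

$$V_{k+1}-V_k\le\frac{\alpha_{k+1}}{2\lambda}\bigl(\|G+\lambda p^k\|^2-\lambda^2\|p^k\|^2\bigr)\le-\frac38K^2\|p^k\|^2. \tag{17}$$

Thus $g(u^N)-g(u^*)\le\Delta^2/192$. By (15), $\|u^N-u^*\|^2\le\Delta^2/8+\Delta^2/8$, as required.

It remains to count the Newton systems. By (16), the first term of $V_k$ is at least $-2\Delta^2$. Summing (17) gives, for all $k\le N$,

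$$\frac12\|v^k-u^*\|^2+\frac38K^2\sum_{j<k}\|p^j\|^2\le3\Delta^2. \tag{18}$$

Hence $\|v^k-u^*\|\le3\Delta$ and $\|p^k\|\le3\Delta/K$, so that

$$\|u^{k+1}-u^*\|\le(1-1/K)\|u^k-u^*\|+6\Delta/K.$$

By induction, all $u^k$ and $y^k$ lie within $6\Delta$ of $u^*$. It follows from (16) that $\|\nabla g(y^k)\|\le7\kappa\Delta$. Since $\lambda\ge K^2/384$, the logarithm in Proposition 3 is $O(L)$ in every call.

Finally, (18) and the Cauchy–Schwarz inequality give

$$\sum_{k<N}(1+M\|p^k\|)\le N+\frac{K^{3/2}}\Delta\sqrt N\,\frac{\sqrt8\,\Delta}K=N+\sqrt{8NK}=O(KL).$$

The total is therefore $O(KL^2)$. □

Neither $\|u^0-u^*\|$ nor $K_*$ is known in advance. The first is bounded by (7), and the second is found by doubling.

**Algorithm 3 (Accelerated Smoothing Newton Method)**

0. *(Initialization)* Given $u^0$ and $S$, set $u:=u^0$, $K:=2$, and $n_0:=\lceil2\log_2(6\kappa)\rceil$.
1. *(Termination)* If $\{i:r_i(u)>0\}$ is nonempty, solve (8), and return $\tilde u$ if $\nabla P(\tilde u)=0$.
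2. *(Trial)* Set $\Delta:=6\|\nabla P(u)\|$. Starting from $u$, call Algorithm 2 successively with radii $\Delta,\Delta/2,\dots,\Delta/2^{n_0-1}$, passing each output to the next call. Let $u'$ be the last output. Abandon the trial if a call requests more than $C_0KL^2$ Newton systems.
3. *(Update)* If the trial was completed and $\|\nabla P(u')\|\le\|\nabla P(u)\|/(6\kappa)$, replace $u$ by $u'$. Otherwise double $K$. Go to 1.

By Proposition 2, Step 2 is reached only when $u\ne u^*$, so $\Delta>0$.

**Theorem 1.** *Suppose that both labels occur and $\nu>0$. Let $u^0$ and $S$ be arbitrary, and put*

$$W:=\bigl(\chi(1+h_+)\bigr)^{1/3}+(\chi h_-)^{2/3}.$$

*Then the following hold for Algorithm 3.*

a. *For every $\varepsilon\in(0,1)$, after $O\bigl(WL^3(L+\ln(1/\varepsilon))\bigr)$ Newton systems, either $u^*$ has been returned or the current and all later points $u$ satisfy $\|u-u^*\|\le\varepsilon\|u^0-u^*\|$.*

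b. *The algorithm returns $u^*$ after $O\bigl(WL^3(L+\ln(2+\|u^0-u^*\|/\sigma))\bigr)$ Newton systems.*

*Proof.* Suppose that $K\ge K_*$. By (7), $\|u-u^*\|\le\Delta$, so Proposition 5 applies in turn to each call of the trial. The trial is completed, and

$$\|\nabla P(u')\|\le\kappa\|u'-u^*\|\le\frac{\kappa\Delta}{(6\kappa)^2}=\frac{\|\nabla P(u)\|}{6\kappa}.$$

It is therefore accepted. Since $K_*>2$, the parameter $K$ never exceeds $2K_*$.

One pass through Steps 1–3 solves $O(KL^3)$ systems. The costs of the rejected trials are bounded by a geometric series with sum $O(K_*L^3)$. After $j$ accepted trials, (7) gives

$$\|u-u^*\|\le(6\kappa)^{1-j}\|u^0-u^*\|.$$

Hence $1+\lceil\ln(1/\varepsilon)/\ln(6\kappa)\rceil$ accepted trials suffice, and the total cost is $O(K_*L^2(L+\ln(1/\varepsilon)))$. Since $K_*=O(WL^{2/3})$, this proves (a).

Part (b) follows from (a) with $\varepsilon=1/(2+\|u^0-u^*\|/\sigma)$ and Proposition 2. □

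**Corollary 1.** *Suppose that both labels occur, and take $S=\emptyset$. From any starting point, Algorithm 3 terminates at the exact solution and reduces the error by a factor $\varepsilon$ within the bound (2). If, in addition, the $a_i$ and $\nu$ are integral, $R\ge1$, and $u^0=0$, it terminates after $O((\chi s)^{1/3}fL^4)$ Newton systems.*

*Proof.* For $S=\emptyset$ we have $h_+=s\ge2$ and $h_-=0$, which proves the first statement.

For the second, put $\bar a_i=(a_i,-1)$. The pair $(w^*,\gamma^*)$ solves an integral linear system with the positive definite matrix $J+\nu\sum_{\pi_i>0}\bar a_i\bar a_i^T$. Its eigenvalues are at most $\kappa$, so its determinant is at most $\kappa^{f+1}$. By Cramer's rule, each nonzero $|r_i^*|$ is at least $\sqrt\nu\,\kappa^{-f-1}$. The proof of Proposition 1 gives $\|u^*\|^2\le6P(0)=3\nu m$. Thus $\|u^*\|/\sigma\le\kappa^{f+2}$, and Theorem 1(b) applies. □

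## 4. Comparison and restarts

### 4.1. Semismooth comparison

A change of algorithm is necessary to obtain (2). To show this, the method of [10] is first recalled.

Let $A$ have rows $a_i^T$, let $D=\operatorname{diag}(d_i)$, and let $e$ be a vector of ones. Put $Q=\nu^{-1}I+DAA^TD$ and $F=Qx-\gamma De-e$. The method solves $\Phi(x,\gamma)=0$, where

$$\Phi_i=x_i+F_i-\sqrt{x_i^2+F_i^2}\quad(i\le m),\qquad \Phi_{m+1}=e^TDx,$$

and recovers $w=A^TDx$. Row $i$ of its Newton equation is

$$(D_a)_{ii}\,\Delta x_i+(D_b)_{ii}\,\Delta F_i=-\Phi_i,$$

with coefficient pair $(1,1)-(x_i,F_i)/\|(x_i,F_i)\|$. For rows with $x_i=F_i=0$, a pair within distance one of $(1,1)$ is chosen. We assume that all such rows receive the same pair, as in the implementation in [10].

The Newton direction $d$ is used if $\|\Phi\|^2>\rho\|d\|^p$, where $\rho>0$ and $p>2$ are parameters. Otherwise a gradient direction is used. A linesearch then decreases $\|\Phi\|$.

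The example below is a discrete obstacle problem in which the active set can move only one layer per iteration. This effect is known for primal-dual active-set methods; see [19].

**Theorem 2.** *Fix the parameters of the method of [10], and let $n\ge3$. There are a problem (1) with*

$$\nu=1,\qquad R^2=12,\qquad f=n,\qquad m\le4n^2,\qquad s=4,$$

*and a starting point, for which that method has $\gamma^k=\gamma^*=0$ and*

$$\|w^k-w^*\|>\tfrac1{10}\|w^0-w^*\|\qquad\text{for all }k\le n-3.$$

*From the same $(w^0,\gamma^0)$, Algorithm 3 with $S=\emptyset$ reduces the error tenfold with $O(\log^4m)$ Newton systems.*

*Proof.* The data are constructed first. Let $c_j=n$ for $j\le n-2$ and $c_{n-1}=1$, so that $\sum_j1/c_j\le2$. Define the symmetric positive definite tridiagonal matrix $T_0$ by

$$t^TT_0t=\sum_{j<n}c_j(t_{j+1}-t_j)^2+t_n^2.$$

For a number $\eta\in(0,1/4]$ to be fixed later, choose $\eta\ge\eta_1>\dots>\eta_{n-1}\ge\eta/2$. Put $q_n=1$ and $q_j=q_{j+1}-\eta_j/c_j$, so that $1/2\le q_j\le1$. Let

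$$T=\operatorname{diag}(q)\,T_0\operatorname{diag}(q),\qquad m_j=4n\ \ (j<n),\qquad m_n=4.$$

The inequality $(t_{j+1}-t_j)^2\le2t_j^2+2t_{j+1}^2$ gives $T\preceq\operatorname{diag}(m_j)$. Hence $T^{-1}-\operatorname{diag}(1/m_j)$ is the Gram matrix of vectors $a^{(1)},\dots,a^{(n)}\in\Re^n$. By the Cauchy–Schwarz inequality, $t_j^2\le3\,t^TT_0t$ for all $t$. Thus $(T_0^{-1})_{jj}\le3$ and $\|a^{(j)}\|^2\le12$. Group $j$ of the data consists of $m_j/2$ copies of $a^{(j)}$ with label $1$ and $m_j/2$ copies of $-a^{(j)}$ with label $-1$.

Call $(x,\gamma)$ *balanced* if $\gamma=0$ and $x_i$ has a common value $X_j/m_j$ on each group $j$. At such a point $e^TDx=0$ and $w=\sum_jX_ja^{(j)}$. Moreover, $F$ is constant on groups. Indexing its values by groups,

$$F_j=X_j/m_j+w^Ta^{(j)}-1,\qquad\text{that is,}\qquad F=T^{-1}X-e. \tag{19}$$

Since $T_0e$ is the last unit vector, the solution is $X^*=(0,\dots,0,1)$, with $F_j^*=1/q_j-1\ge0$. There are four support vectors.

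Start from the balanced point $X^0=Te$, at which $F^0=0$. Its components are

$$X_1^0=-q_1\eta_1,\qquad X_j^0=q_j(\eta_{j-1}-\eta_j)>0\ \ (1<j<n),\qquad X_n^0=1+\eta_{n-1}.$$

Only the first group contributes to $\Phi$, so $\|\Phi\|\le2\eta$ initially, and hence at all iterations.

The matrix $D_a+D_bQ$ and the full Newton matrix are nonsingular [10, Theorem 6 and its proof]. At a balanced point, the solution of $(D_a+D_bQ)\Delta x=-(\Phi_i)_{i\le m}$ is constant on groups by symmetry. Therefore $(\Delta x,0)$ is the Newton direction. The pairs $(D_a,D_b)$ and the matrices $I\preceq Q\preceq(1+12m)I$ range over compact sets. Consequently $\|d\|\le C_n\|\Phi\|$, with $C_n$ independent of $\eta$. Fix $\eta$ so that $\rho C_n^p(2\eta)^{p-2}<1$. Then the Newton direction is always used, and all iterates are balanced.

We claim that $F_j^k=0$ for $j>k$. This holds for $k=0$. If it holds for $k$, then $X^k=T(e+F^k)$ and tridiagonality give $X_j^k=X_j^0>0$ for $j>k+1$. In these groups $\Phi_i=0$ and the coefficient pair is $(0,1)$, so $\Delta F_j=0$. The claim follows for $k+1$, whatever the step length.

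Now take $k\le n-3$ and $j=n-1$. Then $F_j^k=0$ and $X_j^k>0=X_j^*$. By (19),

$$(w^k-w^*)^Ta^{(j)}\le-F_j^*\le-\eta_{n-1}\le-\eta/2,$$

so $\|w^k-w^*\|\ge\eta/(2\sqrt{12})$. On the other hand,

$$\|w^0-w^*\|^2\le(X^0-X^*)^TT^{-1}(X^0-X^*)=(e-q)^TT_0(e-q)=\sum_{j<n}\frac{\eta_j^2}{c_j}\le2\eta^2.$$

The ratio of the two errors is at least $1/\sqrt{96}>1/10$. The statement about Algorithm 3 is (2) with $\chi=13$ and $s=4$. □

### 4.2. Restarts

Suppose that a problem has been solved, and that observations are then added, deleted, or altered, or that $\nu$ is changed. Start Algorithm 3 from the old classifier, with $S$ equal to the set of old support vectors that remain in the data.

**Corollary 2.** *Suppose that both labels occur in the new data. Let $h$ be the size of the symmetric difference between $S$ and the new set of support vectors. The restarted method terminates at the new solution and reduces the error by a factor $\varepsilon$ with*

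$$O\bigl((\chi(1+h))^{2/3}L^3(L+\ln(1/\varepsilon))\bigr)$$

*Newton systems, where $\chi$ and $L$ refer to the new problem. If every member of $S$ remains a support vector, the exponent $2/3$ can be replaced by $1/3$.*

*Proof.* Apply Theorem 1 with $h_++h_-\le h$. In the last case $h_-=0$. □

The old classifier need not be close to the new one. Observations whose status does not change affect the bound only through $R$ and $L$, however many of them lie on or near the margin.

## 5. Conclusions

Under the hypothesis used by Ferris and Munson, the two-norm support vector machine can be solved exactly, from any starting point, by a Newton method with a global iteration bound. For fixed $\nu R^2$, the number of linear systems per digit of accuracy is at most of order $s^{1/3}$, up to logarithmic factors. After a restart, it is governed by the number of observations whose status changes. The original semismooth method does not satisfy the cube-root bound.

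The analysis assumes exact arithmetic. The constants and logarithmic factors have not been optimized, and no computational results are claimed. It remains open whether the exponent $1/3$ is optimal and whether the exponent $2/3$ for departing support vectors can be lowered.
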